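# The Limits of Binary Classification with Adversarially Perturbed Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training is the standard defense against perturbed training data. We ask whether any other method can withstand a stronger adversary. Suppose that the clean data are linearly separable with margin 1, that every training point may be moved by $\epsilon$, and that every test point may be moved by $\rho$. The robust max-margin classifier succeeds when $2\epsilon+\rho<1$. We show that this is exactly the threshold for efficient learning. Beyond it, statistical query algorithms need quasi-polynomial complexity, and no polynomial-time learner exists if Learning with Errors is subexponentially hard. Nevertheless, polynomially many samples suffice whenever $\epsilon+\rho<1$, which is optimal, and a quasi-polynomial algorithm covers the same range. For clean test data we also find the exact statistical threshold in every $\ell_r$ norm. In $\ell_1$ and $\ell_\infty$, exceeding the radius tolerated by adversarial training requires exponentially many samples.

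## I. Introduction

Training sets are often collected from sources that cannot be trusted. Small perturbations of the features, with every label left intact, can ruin the accuracy of the trained model [2], [3]. The usual remedy is adversarial training [4].

Salehi and Hassibi [1] studied this problem for linear classifiers. In their model, each training point carries a hidden perturbation with a known bound on its norm. They introduced the robust max-margin (RM) classifier as the limiting direction of gradient descent on the worst-case loss (see also [5], [6]), and proposed it as a way to study the generalization error. Tao et al. showed that the adversarial risk on perturbed data bounds the risk on clean data [7], and that a larger training radius also protects against test-time perturbations [8].

These guarantees pay for the perturbation twice. The adversary removes $\epsilon$ from the margin, and the learner gives up another $\epsilon$ because it does not know in which direction the points were moved. The guarantees therefore stop at half the margin, although the perturbed data remain separable up to the full margin.

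In this paper we determine when this factor of two can be avoided. For Euclidean perturbations, margin 1, dimension $p$, polynomially bounded data and target error $\alpha$, the answer is as follows.

| Radii | Samples | Computation |
|---|---|---|
| $2\epsilon+\rho<1$ | polynomial | polynomial, by the RM classifier |
| $\epsilon+\rho<1<2\epsilon+\rho$ | polynomial, but the classifier must be nonlinear | statistical query complexity $p^{\Theta(\log(1/\alpha))}$; not polynomial under subexponential LWE |
| $\epsilon+\rho>1$ | no number suffices | – |

The first and last rows are elementary. Our contribution is the middle row, together with an exact formula for the statistical threshold in other norms.

We are not aware of earlier results that locate these thresholds. Bounded training perturbations have been analyzed for stochastic gradient descent [9] and under Gaussian inputs [10]. The clean-label adversary of [11] inserts points instead of moving them. Test-time robustness alone is computationally hard for some classes [12], but easy for separable halfspaces [13]. A quasi-polynomial query bound of the same form as ours is known for reliable learning of Gaussian halfspaces [14].

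Several of our tools are borrowed. The attack plants a linearly separable "shortcut", as practical attacks were observed to do in [15]. The lower bounds use the Fourier method of [16], the Chebyshev approximation of AND [17], and monomial embeddings as in [18], [19]. The learners use randomized smoothing [20], the decision-list updates of [21], [22], and a refinement argument in the style of [23].

Section II recalls the RM classifier and Section III defines the model. Section IV states the results, and Sections V–VII prove the three theorems.

## II. Preliminaries

### A. Notations

Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm. We set $\mathrm{Sign}(0)=1$ and $u_-=\max(-u,0)$. The standard basis vectors are $\mathbf e_j$. The vector $\mathbf g$ is standard Gaussian and independent of everything else, and $\Phi$ is the standard normal distribution function. The radii $\epsilon,\rho\ge0$ are fixed. The positive constants $c,C$, and those in $O(\cdot)$, may depend on them.

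### B. Background: the robust max-margin classifier

For labeled points $(\mathbf x_i',y_i)$ and radii $r_i\ge0$, the RM classifier of [1] is $\mathbf x\mapsto\mathrm{Sign}(\mathbf x^T\mathbf w_{RM})$, where

$$\mathbf w_{RM}=\arg\min_{\mathbf w}\|\mathbf w\|\quad\text{s.t.}\quad y_i\mathbf w^T\mathbf x_i'\ge1+r_i\|\mathbf w\|,\quad 1\le i\le n.\tag{1}$$

This is a second-order cone program.

We will use the classical margin bound [24]. Let $\mathbf a,\mathbf a_1,\dots,\mathbf a_n$ be i.i.d. vectors of norm at most $A$. With probability at least $1-\delta$, every $\mathbf v$ with $\|\mathbf v\|\le B$ and $\min_i\mathbf v^T\mathbf a_i\ge1$ satisfies

$$\Pr(\mathbf v^T\mathbf a\le0)=O\Big(\frac{A^2B^2\log^2n+\log(1/\delta)}{n}\Big).\tag{2}$$

## III. Binary classification with perturbed training and test data

A distribution $\mathcal D$ on $\mathbb R^p\times\{\pm1\}$ is *admissible* if there is a vector $\mathbf w^\star$ with $\|\mathbf w^\star\|\le1$ such that, almost surely,

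$$\|\mathbf x\|\le R\qquad\text{and}\qquad y\,\mathbf x^T\mathbf w^\star\ge1.$$

The clean examples $(\mathbf x_i,y_i)$, $1\le i\le n$, are drawn independently from $\mathcal D$. An adversary who knows $\mathcal D$ and sees the whole sample chooses vectors $\mathbf z_i$ with $\|\mathbf z_i\|\le\epsilon_i\le\epsilon$. The learner receives the points $\mathbf x_i'=\mathbf x_i+\mathbf z_i$ and their labels. It knows $R$ and all the radii. Our lower bounds take $\epsilon_i=\epsilon$.

### A. Generalization error

The learner outputs a classifier $h$, which may be randomized. We say that $h$ *errs* at $(\mathbf x,y)$ if $\Pr(h(\mathbf x)\ne y)\ge1/3$. Where it does not err, a majority vote over repeated evaluations is correct with high probability. Define

$$\mathrm{err}(h)=\Pr_{(\mathbf x,y)\sim\mathcal D}\big(h\text{ errs at }(\mathbf x+\mathbf z',y)\text{ for some }\|\mathbf z'\|\le\rho\big).$$

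For deterministic $h$ and $\rho=0$, this is the usual generalization error. A learner *achieves error* $\alpha\in(0,1/2)$ if $\mathbb E\,\mathrm{err}(h)\le\alpha$ for every admissible distribution and every adversary.

### B. Models of computation

Running time includes the time needed to evaluate $h$.

We also consider statistical query (SQ) learners [25]. Here the adversary perturbs each example by a fixed rule. The learner adaptively chooses functions $\phi$ with $|\phi|\le1$, and receives $\mathbb E\,\phi(\mathbf x+\mathbf z,y)$ with an arbitrary additive error of at most $\nu$. If it makes $Q$ queries, we call $Q/\nu^2$ its *complexity*.

## IV. Main Results

Section IV-A treats the two elementary regimes. Sections IV-B and IV-C give matching bounds for the region between them, and Section IV-D treats other norms.

### A. Small and large perturbations

The first lemma combines the observation of [7], [8] with (2).

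**Lemma 1.** *If $2\epsilon+\rho<1$, the RM classifier with radii $r_i=\epsilon_i+\rho$ exists. It achieves error $\alpha$ from $O(R^2/\alpha)$ examples, up to logarithmic factors.*

*Proof.* The vector $\mathbf w^\star/(1-2\epsilon-\rho)$ is feasible in (1), so $\|\mathbf w_{RM}\|=O(1)$. The constraints imply $y_i\mathbf x_i^T\mathbf w_{RM}-\rho\|\mathbf w_{RM}\|\ge1$ for the clean points. Apply (2) with $\mathbf a_i=(y_i\mathbf x_i,-\rho)$ and $\mathbf v=(\mathbf w_{RM},\|\mathbf w_{RM}\|)$. ∎

**Lemma 2.** *If $\epsilon+\rho>1$, no learner achieves error below $1/4$, even for $p=2$ and $R=O(1)$.*

*Proof.* Put $\lambda=1/(\epsilon+\rho)$ and $M=\lambda\epsilon/\sqrt{1-\lambda^2}$. For $s=\pm1$, let $y$ be uniform, and let $y\mathbf x$ be independently uniform on the two points $(\rho,sM)$ and $(2\epsilon+\rho,-sM)$. The unit vector $(\lambda,s\sqrt{1-\lambda^2})$ has margin 1.

The adversary changes the first coordinate of $y\mathbf x$ to $\epsilon+\rho$, so the law of the training data does not depend on $s$. For $t=\pm1$, the point $(0,tM)$ is within $\rho$ of a clean point of mass $1/4$ and label $ts$. The errors of any classifier for $s=1$ and $s=-1$ therefore sum to at least $1/2$. ∎

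### B. Optimality of the RM classifier

In the Learning with Errors (LWE) problem [26], a secret $\mathbf s\in\mathbb Z_q^N$ is drawn uniformly. One must distinguish independent samples $(\mathbf a,\mathbf a^T\mathbf s+e)$, with $\mathbf a$ uniform, from uniform elements of $\mathbb Z_q^N\times\mathbb Z_q$. We take $q$ to be the least prime above $N^3$. The noise $e$ is a discrete Gaussian of width $C_0\sqrt N$, for a large constant $C_0$.

**Assumption 1.** *No algorithm using $2^{O(N^{3/4})}$ time and samples solves this problem with constant advantage.*

This is a special case of the standard subexponential assumption [19, Assumption 2.4].

**Theorem 1.** *Suppose that $2\epsilon+\rho>1$.*

*i. For some constants $p$ and $R$, no learner that outputs an affine halfspace achieves error below $c$, whatever the number of examples.*

*ii. For $R=C\sqrt p$ and $e^{-c\sqrt p}\le\alpha\le c$, every SQ learner that achieves error $\alpha$ has complexity at least $p^{c\log(1/\alpha)}$.*

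*iii. Let $\epsilon,\rho$ be rational. Under Assumption 1, no learner achieves error $\alpha$ in time $\mathrm{poly}(p,R,1/\alpha)$.*

**Remark 1.** Parts (i) and (ii) are unconditional, and parts (ii) and (iii) allow classifiers of any form. The adversary in the proof changes only one coordinate.

### C. Learning beyond the RM threshold

**Theorem 2.** *Suppose that $\Delta:=1-\epsilon-\rho>0$.*

*i. There is a learner that achieves error $\alpha$ from $O\big(p\log(2R)\,\alpha^{-2-2/\Delta}\big)$ examples.*

*ii. There is a learner that achieves error $\alpha$ with $(p+R)^{O(\log(1/\alpha))}$ time and examples. There is also an SQ learner of this complexity.*

**Remark 2.** The learner in (ii) is logistic regression on monomials of degree $O(\log(1/\alpha))$, with Gaussian noise added to the training and test points. By Theorem 1(ii), its exponent is optimal up to a constant among SQ learners. With clean test data, the computational and statistical thresholds are $\epsilon=1/2$ and $\epsilon=1$. With $\rho=\epsilon$, the setting of [8], they are $1/3$ and $1/2$.

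### D. Other norms

Now take $\rho=0$ and $1\le r\le\infty$. Measure the data and the perturbations in $\ell_r$, and $\mathbf w^\star$ in the dual norm. Define

$$\Lambda_r=\sup_U\frac{\|U-2\,\mathbb EU\|_{L_r}}{\|U\|_{L_r}},\qquad\epsilon_r^*=\frac{2}{1+\Lambda_r},$$

where $U$ ranges over nonzero real random variables with finitely many values. Constants may now also depend on $r$.

**Theorem 3.** *In this setting:*

*i. If $\epsilon<\epsilon_r^*$, then error $\alpha$ is achievable from $C(R,\alpha)\,p$ examples, for all $R$ and $\alpha$.*

*ii. If $\epsilon>\epsilon_r^*$, then for some constant $R$, no learner with $n\ge1$ examples achieves error below $1/4-Cne^{-cp}$.*

**Remark 3.** Expanding the square gives $\Lambda_2=1$. The triangle inequality gives $\Lambda_r\le3$. Equality holds for $r=1$ and $r=\infty$, as shown by $U=\mathbf 1_A$ and $U=2\cdot\mathbf 1_A-1$, respectively, with $\Pr(A)\to0$. Thus $\epsilon_1^*=\epsilon_\infty^*=1/2$, and in these norms the factor of two cannot be avoided with subexponentially many examples.

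Taking $\Pr(A)=1/4$, with $U=\mathbf 1_A$ or $U=\mathbf 1_A-1/2$, gives $\Lambda_r\ge2^{|2/r-1|}$. So the threshold reaches the full margin only for $r=2$.

**Remark 4.** We do not treat radii exactly at the thresholds, and we do not claim that the exponent in Theorem 2(i) is optimal. The constant that we obtain in Theorem 3(i) is not polynomial in $R$ and $1/\alpha$.

## V. Proof of Theorem 1

The adversary writes the label into the first coordinate. At test time this coordinate is uninformative on a small region, which the learner cannot identify. The learner must therefore classify every such region from the remaining coordinates.

Put $\Gamma=2\epsilon+\rho$, fix $\lambda\in(1/\Gamma,1)$, and let

$$\delta=\min(\lambda\Gamma-1,\,1/2),\qquad M=\lceil1/(1-\lambda)\rceil.$$

Let $(\mathbf v,y)$ be a random element of $[-A,A]^{p-1}\times\{\pm1\}$. Call $\mathbf u$ a *witness* if $\|\mathbf u\|_1\le1$ and $y\,\mathbf v^T\mathbf u\ge-\delta$ almost surely. Its *tail* is the event $\mathcal T_{\mathbf u}=\{y\,\mathbf v^T\mathbf u\ge1\}$.

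**Lemma 3.** *For every witness $\mathbf u$ there are an admissible distribution, with $R=\Gamma+MA\sqrt p$, and an adversary such that the perturbed examples are i.i.d. copies of*

$$\big(((\epsilon+\rho)y,\;M\mathbf v),\;y\big),\tag{3}$$

*and every classifier $h$ satisfies*

$$\mathrm{err}(h)\ge\Pr\big(\mathcal T_{\mathbf u}\text{ occurs and }h\text{ errs at }((0,M\mathbf v),y)\big).\tag{4}$$

*Proof.* Let the clean point be $(\rho y,M\mathbf v)$ on $\mathcal T_{\mathbf u}$, and $(\Gamma y,M\mathbf v)$ otherwise. Both are at distance $\epsilon$ from the point in (3). The vector $\mathbf w^\star=(\lambda,\mathbf u/M)$ has $\ell_1$ norm at most 1, and hence Euclidean norm at most 1. Its margin is at least $\lambda\rho+1$ on the tail, and at least $\lambda\Gamma-\delta\ge1$ elsewhere. On the tail, $(0,M\mathbf v)$ is within $\rho$ of the clean point. ∎

The law (3) does not depend on $\mathbf u$. A learner that achieves error $\alpha$ must therefore make the expectation of the right side of (4) at most $\alpha$ for every witness.

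### A. Halfspaces

Let $m=1+\lceil1/\delta\rceil$. Let $\mathbf v_j\in\mathbb R^m$ have $j$-th entry 1 and all other entries $-1/(m-1)$. Take $y\in\{\pm1\}$ and $J\in\{1,\dots,m\}$ independent and uniform, and put $\mathbf v=y\mathbf v_J$. Each $\mathbf e_j$ is a witness, with tail $\{J=j\}$.

If $\mathrm{Sign}(\mathbf a^T\mathbf v+b)$ is correct at both $(\mathbf v_j,1)$ and $(-\mathbf v_j,-1)$, then $\mathbf a^T\mathbf v_j>0$. This cannot hold for all $j$, since $\sum_j\mathbf v_j=0$. Summing (4) over the $m$ witnesses gives $m\alpha\ge1/(2m)$, which proves (i).

### B. Statistical queries

Let $l=\lfloor\log_2(1/\alpha)\rfloor-3$, $K=\lceil4l/\delta^2\rceil$ and $D=\lceil c_1l\rceil$, where $c_1$ is a small constant. There are vectors $\mathbf c_1,\dots,\mathbf c_K\in\mathbb F_2^l$ such that:

- (a) $K^{-1}\sum_j(-1)^{\mathbf c_j^T\mathbf t}\ge-\delta$ for every $\mathbf t\in\mathbb F_2^l$;
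- (b) no nonempty subfamily of size less than $D$ sums to zero.

Indeed, independent uniform vectors violate (a) with probability at most $2^le^{-\delta^2K/2}\le(2/e^2)^l$, by Hoeffding's inequality. They violate (b) with probability at most $2^{-l}(eK/D)^D$. The sum is below 1 when $c_1$ is small and $l$ is large.

Choose $K$ disjoint blocks of $m=\lfloor(p-1)/K\rfloor$ coordinates. The assumed range of $\alpha$ gives $m\ge\sqrt p$. An *instance* consists of one coordinate $s_j$ in each block, together with signs $b_1,\dots,b_K$.

Given an instance, draw $\mathbf t$ uniformly and set $\zeta_{s_j}=b_j(-1)^{\mathbf c_j^T\mathbf t}$. Let the other coordinates of $\boldsymbol\zeta\in\{\pm1\}^{p-1}$, and the label $y$, be independent uniform signs. Put $\mathbf v=y\boldsymbol\zeta$. By (a), $\mathbf u=K^{-1}\sum_jb_j\mathbf e_{s_j}$ is a witness. Its tail contains the event $\{\mathbf t=0\}$, which has probability $2^{-l}$.

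After averaging over $y$, a query about (3) becomes a function $\phi(\boldsymbol\zeta)\in[-1,1]$. Write $\hat\phi$ for its Fourier coefficients. Its mean differs from its mean under the uniform distribution by

$$\sum_{S\ne\emptyset:\ \sum_{j\in S}\mathbf c_j=0}\ \hat\phi(\{s_j:j\in S\})\prod_{j\in S}b_j.$$

For a uniformly random instance, the signs make these terms orthogonal. By (b) and Parseval's identity, the sum has mean square at most $m^{-D}$.

Fix the learner's random bits and answer every query as if $\boldsymbol\zeta$ were uniform. Call the output $h_0$. By Markov's inequality, these answers are valid for all but a fraction $Qm^{-D}/\nu^2$ of the instances.

Averaged over instances and conditioned on $\mathbf t=0$, the pair $(\mathbf v,y)$ is uniform. So $h_0$ errs at $((0,M\mathbf v),y)$ with conditional probability at least $1/2$. If $Q/\nu^2\le m^D/4$, then (4) shows that the learner's average error is at least $2^{-l}(1/2-1/4)\ge2\alpha$. Hence $Q/\nu^2>p^{D/2}/4$, which proves (ii).

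### C. Polynomial-time learners

We turn a polynomial-time learner into an LWE distinguisher that runs in time $2^{O(N^{2/3}\log N)}$. We may assume $\mathbf s\ne0$ and condition the noise on $|e|\le N^2$. For this number of samples, doing so changes all probabilities by $o(1)$.

Split the coordinates into $K=\lceil N^{2/3}\rceil$ blocks of length at most $\lceil N^{1/3}\rceil$. Write $\mathbf a_j$ and $\mathbf s_j$ for the $j$-th blocks. The *basic features* of $\mathbf a$ are the indicators $\mathbf 1\{\mathbf a_j^T\mathbf t=\gamma\}$, for all $j$, all vectors $\mathbf t$ over $\mathbb Z_q$ and all $\gamma\in\mathbb Z_q$. There are $2^{O(N^{1/3}\log N)}$ of them.

Put $D=\lceil\sqrt{K/\delta}\,\rceil$ and $A=(2K+2)^D$. Given a sample $(\mathbf a,b)$, let $\mathbf v$ list all products of at most $D$ basic features, including the empty product, each multiplied by $A$. Let $y=1$ if $0\le b<q/2$, and $y=-1$ otherwise. Run the learner on the examples (3) with $\alpha=q^{-K}/100$. Each of $p$, $R$ and $1/\alpha$ is $2^{O(N^{2/3}\log N)}$.

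Suppose that the samples come from LWE. For $\boldsymbol\gamma\in\mathbb Z_q^K$, consider the cell $\{\mathbf a:\mathbf a_j^T\mathbf s_j=\gamma_j\text{ for all }j\}$. Call it *safe* if $\sum_j\gamma_j$ is farther than $N^2+1$ from both $0$ and $q/2$, modulo $q$. On a safe cell the label is a constant $y_{\boldsymbol\gamma}$. Since $\mathbf a^T\mathbf s$ is uniform, the unsafe cells have total probability $O(N^2/q)=o(1)$.

We claim that every safe cell is the tail of a witness. Let

$$Z=\sum_j\mathbf 1\{\mathbf a_j^T\mathbf s_j=\gamma_j\},\qquad P(Z)=\frac{T_D(Z/(K-1))}{T_D(K/(K-1))},$$

where $T_D$ is the Chebyshev polynomial. We have $|T_D|\le1$ on $[0,1]$ and $T_D(1+u)\ge1+D^2u$ for $u\ge0$. Hence $P(Z)=1$ on the cell and $|P(Z)|\le\delta$ off it.

As a multilinear polynomial in the $K$ indicators, $P(Z)$ has at most $(K+1)^D$ coefficients. It is bounded by 1 on $\{0,1\}^K$, so by inclusion–exclusion each coefficient has magnitude at most $2^D$. Therefore $y_{\boldsymbol\gamma}P(Z)=\mathbf v^T\mathbf u$ for some $\mathbf u$ with $\|\mathbf u\|_1\le1$. This proves the claim.

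Sum (4) over the at most $q^K$ safe cells. On a fresh sample, $h$ errs at $((0,M\mathbf v),y)$ with probability at most $1/100+o(1)$. Thus, for large $N$,

$$\Pr\big(h(0,M\mathbf v)=y\big)\ge\tfrac23\big(0.99-o(1)\big)>0.65.$$

For uniform samples, the fresh label is independent of $\mathbf v$ and $h$, so this probability is at most $1/2+o(1)$. The distinguisher accepts if the computation finishes within its time bound and the prediction is correct. This contradicts Assumption 1. ∎

## VI. Proof of Theorem 2

We add Gaussian noise to the perturbed points. With small probability, the noise makes a perturbed point look like a noisy copy of the corresponding test point. It is much less likely to carry the point equally far onto the wrong side of the true hyperplane. So a classifier that fails on many test points can be improved on the noisy data, which the learner observes.

Let $\tau=\epsilon+\Delta/2=1-\rho-\Delta/2$. Let $k$ be the least odd integer with

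$$k/\tau\ge\max\{64/\Delta^2,\ (4/\Delta)\log(8/\alpha)\},$$

and set $\sigma^2=\tau/k$ and $\mu=e^{-1/(2\sigma^2)}$. Then

$$\sigma\le\Delta/8,\qquad k=O(\log(1/\alpha)),\qquad1/\mu=O(\alpha^{-2/\Delta}).$$

For measurable $f:\mathbb R^p\to\{\pm1\}$, define the randomized classifier $h_f(\mathbf x)=f(\mathbf x+\sigma\mathbf g)$.

**Lemma 4.** *Let $\|\mathbf w\|\le1$, and let $(\mathbf x,\mathbf z,y)$ be any random triple with $\|\mathbf z\|\le\epsilon$ and $y\,\mathbf x^T\mathbf w\ge1-\Delta/4$. Put*

$$\boldsymbol\xi=\mathbf x+\mathbf z+\sigma\mathbf g,\qquad U=y\,\boldsymbol\xi^T\mathbf w/\tau.$$

*Let $\beta(f)$ be the probability that $h_f$ errs at $(\mathbf x+\mathbf z',y)$ for some $\|\mathbf z'\|\le\rho$. Then, for every $f$,*

$$\Pr\big(f(\boldsymbol\xi)\ne y,\ U\ge1\big)\ge\mu\beta(f),\qquad\mathbb E\,U_-^k\le\mu\alpha/8.\tag{5}$$

*Proof.* Condition on the triple and write $\mathbf a=\mathbf x+\mathbf z$. Suppose that $h_f$ errs at $(\mathbf b,y)$, where $\|\mathbf b-\mathbf x\|\le\rho$. Then $y\,\mathbf b^T\mathbf w\ge\tau+\Delta/4\ge\tau+2\sigma$. Hence the set

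$$S=\{\mathbf v:f(\mathbf v)\ne y,\ y\,\mathbf v^T\mathbf w\ge\tau\}$$

contains $\mathbf b+\sigma\mathbf g$ with probability at least $1/3-\Phi(-2)$.

Put $\mathbf d=(\mathbf a-\mathbf b)/\sigma$. Since $\|\mathbf a-\mathbf b\|\le1-\Delta$, we have $\|\mathbf d\|+2\le1/\sigma$. Change the Gaussian mean and discard the event $\mathbf d^T\mathbf g<-2\|\mathbf d\|$ to get

$$\begin{aligned}\Pr(\mathbf a+\sigma\mathbf g\in S)&=\mathbb E\big[\mathbf 1_S(\mathbf b+\sigma\mathbf g)\,e^{\mathbf d^T\mathbf g-\|\mathbf d\|^2/2}\big]\\&\ge\big(\tfrac13-2\Phi(-2)\big)\,e^2\,e^{-(\|\mathbf d\|+2)^2/2}\ \ge\ \mu.\end{aligned}$$

Averaging over the triple proves the first inequality.

For the second, the bound $u\le e^{u-1}$ gives

$$U_-^k\le e^{-k(U+1)}=\exp\big(-(y\,\boldsymbol\xi^T\mathbf w+\tau)/\sigma^2\big).$$

Since $y\,\mathbf a^T\mathbf w+\tau\ge1+\Delta/4$, integrating over $\mathbf g$ yields

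$$\mathbb E\,U_-^k\le\exp\Big(-\frac{1+\Delta/4}{\sigma^2}+\frac1{2\sigma^2}\Big)=\mu\,e^{-\Delta/(4\sigma^2)}\le\mu\alpha/8.\qquad∎$$

We apply the lemma with the triple uniform over the $n$ training triples. The learner then knows the law of $(\boldsymbol\xi,y)$, while $\beta(f)$ is the empirical error of $h_f$ on the hidden *clean* sample.

That sample is i.i.d., whatever the adversary does. For fixed $f$ with $\mathrm{err}(h_f)>3\alpha/4$, Chernoff's bound gives $\Pr(\beta(f)\le\alpha/2)\le e^{-n\alpha/24}$. Let $\mathcal F$ be a finite class fixed in advance, and take

$$n\ge(24/\alpha)\log(8|\mathcal F|/\alpha).\tag{6}$$

By a union bound, a learner achieves error $\alpha$ if, with probability at least $1-\alpha/8$, it finds $f\in\mathcal F$ with $\beta(f)\le\alpha/2$.

### A. Polynomially many examples

Let $\mathcal W$ be a $\Delta/(4R)$-net of the unit ball, of size at most $(1+8R/\Delta)^p$. For $\mathbf w\in\mathcal W$, define

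$$f^{\mathbf w}(\mathbf v)=\begin{cases}\mathrm{Sign}(\mathbf v^T\mathbf w),&|\mathbf v^T\mathbf w|\ge\tau,\\ f(\mathbf v),&\text{otherwise.}\end{cases}$$

Write $\mathrm{acc}(f)=\Pr(f(\boldsymbol\xi)=y)$. Start with $f\equiv1$. While some $\mathbf w\in\mathcal W$ has $\mathrm{acc}(f^{\mathbf w})>\mathrm{acc}(f)+\mu\alpha/8$, replace $f$ by $f^{\mathbf w}$. There are at most $L=8/(\mu\alpha)$ replacements.

At termination, apply Lemma 4 to the point $\mathbf w$ of the net nearest to $\mathbf w^\star$. Since $\Pr(U\le-1)\le\mathbb E\,U_-^k$,

$$\begin{aligned}\mu\alpha/8&\ge\mathrm{acc}(f^{\mathbf w})-\mathrm{acc}(f)\\&\ge\Pr(f(\boldsymbol\xi)\ne y,\ U\ge1)-\Pr(U\le-1)\ \ge\ \mu\beta(f)-\mu\alpha/8.\end{aligned}$$

Thus $\beta(f)\le\alpha/4$. The output belongs to a fixed class of size at most $(|\mathcal W|+1)^L$, so (6) proves (i).

### B. Quasi-polynomial time

Let $\psi(\mathbf v)=(\mathbf v/\tau)^{\otimes k}\in\mathbb R^{p^k}$ and $\ell(u)=\log(1+e^{-u})$. Define

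$$\mathcal L(\boldsymbol\theta)=\mathbb E\,\ell\big(y\,\boldsymbol\theta^T\psi(\boldsymbol\xi)\big),\qquad f_{\boldsymbol\theta}=\mathrm{Sign}(\boldsymbol\theta^T\psi).$$

The weight $\omega=-\ell'(y\,\boldsymbol\theta^T\psi(\boldsymbol\xi))$ lies in $(0,1)$, and is at least $1/2$ when $f_{\boldsymbol\theta}(\boldsymbol\xi)\ne y$. Since $k$ is odd, Lemma 4 with $\mathbf w=\mathbf w^\star$ gives

$$\|\nabla\mathcal L(\boldsymbol\theta)\|\ge-\nabla\mathcal L(\boldsymbol\theta)^T(\mathbf w^\star)^{\otimes k}=\mathbb E[\omega U^k]\ge\frac{\mu\beta(f_{\boldsymbol\theta})}2-\frac{\mu\alpha}8.\tag{7}$$

So any $\boldsymbol\theta$ with $\|\nabla\mathcal L(\boldsymbol\theta)\|\le\mu\alpha/8$ has $\beta(f_{\boldsymbol\theta})\le\alpha/2$. We find one by gradient descent.

From $\mathbb E\|\mathbf g\|^{2k}\le(p+2k)^k$ and $\sigma^2\le1/k$ we obtain

$$\mathbb E_{\mathbf g}\|\psi(\boldsymbol\xi)\|^2\le B:=\Big(\frac{R+1+\sqrt{p+2}}{\tau}\Big)^{2k}.$$

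Hence $\nabla\mathcal L$ is $B$-Lipschitz and has norm at most $\sqrt B$.

Let $\eta=\mu\alpha/10$ and start from $\boldsymbol\theta=0$. At each step, compute a vector $\mathbf G$ within $\eta/4$ of $\nabla\mathcal L(\boldsymbol\theta)$ whose entries are multiples of $\eta/(8p^k)$. If $\|\mathbf G\|\le\eta$, stop. The true gradient then has norm at most $5\eta/4=\mu\alpha/8$. Otherwise replace $\boldsymbol\theta$ by $\boldsymbol\theta-\mathbf G/B$. This lowers $\mathcal L$ by at least

$$\frac{\mathbf G^T\nabla\mathcal L(\boldsymbol\theta)}B-\frac{\|\mathbf G\|^2}{2B}\ge\frac{\eta^2}{4B}.$$

Since $\mathcal L\ge0$ and $\mathcal L(0)<1$, there are at most $T=4B/\eta^2$ updates. The output has norm at most $2T$ and lies on a grid of spacing $\eta/(8p^kB)$. It therefore belongs to a fixed class with $\log|\mathcal F|=(p+R)^{O(k)}$.

To compute $\mathbf G$, average the gradient over $O(TB/(\alpha\eta^2))$ fresh draws of $(\boldsymbol\xi,y)$ and round. By Chebyshev's inequality and a union bound, all the averages are within $\eta/8$ of their means with probability at least $1-\alpha/8$. We halt after $T$ updates in any case. Together with (6), this bounds the time and the number of examples by $(p+R)^{O(k)}$.

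For the SQ learner, apply Lemma 4 to the population law of $(\mathbf x,\mathbf z,y)$, so that $\beta(f)=\mathrm{err}(h_f)$. After integration over $\mathbf g$, each coordinate of $\nabla\mathcal L$ is the mean of a function of $(\mathbf x+\mathbf z,y)$ bounded by $\sqrt B$. One step thus needs $p^k$ queries of tolerance $\eta/(8\sqrt{Bp^k})$. This proves (ii). ∎

## VII. Proof of Theorem 3

In this section $\|\cdot\|$ is the $\ell_r$ norm, $\|\cdot\|_*$ is its dual, and $1/r+1/r'=1$.

### A. Below the threshold

The learner knows the set

$$V=\{\mathbf w:\|\mathbf w\|_*\le1,\ y_i\mathbf w^T\mathbf x_i'\ge1-\epsilon\text{ for all }i\},$$

which contains $\mathbf w^\star$. If $r\in\{1,\infty\}$, then $\epsilon<1/2$. Every $\mathbf w\in V$ then separates the clean sample, and the VC bound for halfspaces proves (i). So assume $1<r<\infty$, and put

$$\Delta=(2-\epsilon-\Lambda_r\epsilon)/4>0.$$

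Consider a partition of the sample into cells $S$, each with a single label $y_S$. Let $\mathbf m_S$ be the mean of the perturbed points in $S$, and put $\mathbf d_i=\mathbf x_i'-\mathbf m_S$ for $i\in S$. Define

$$\mathcal U_S=\{\mathbf u:\|\mathbf u\|\le\epsilon,\ y_S\mathbf w^T(\mathbf m_S+\mathbf u)\ge1-\Delta\text{ for some }\mathbf w\in V\},$$

and let $K_S=\mathbf m_S+\mathrm{conv}(\mathcal U_S)$.

**Lemma 5.** *If $S$ is a positive cell and $T$ is a negative cell, then $K_S$ and $K_T$ are at distance at least $3\Delta$.*

*Proof.* The difference between a point of $K_S$ and a point of $K_T$ has the form

$$\mathbf d=\mathbf m_S-\mathbf m_T+\mathbb E\mathbf u-\mathbb E\mathbf u',$$

where $\mathbf u\in\mathcal U_S$ and $\mathbf u'\in\mathcal U_T$ are random vectors with finitely many values. Let $\mathbf U$ equal $\mathbf u$ or $-\mathbf u'$, each with probability $1/2$. Then

$$\mathbf U-2\,\mathbb E\mathbf U+\mathbf d=\mathbf U+\mathbf m_S-\mathbf m_T.\tag{8}$$

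The right side always has norm at least $2-\epsilon-\Delta$. Indeed, if $\mathbf U=\mathbf u$, some $\mathbf w\in V$ satisfies both $\mathbf w^T(\mathbf m_S+\mathbf u)\ge1-\Delta$ and $-\mathbf w^T\mathbf m_T\ge1-\epsilon$. The other case is symmetric.

Applying the definition of $\Lambda_r$ in each coordinate gives $\mathbb E\|\mathbf U-2\,\mathbb E\mathbf U\|^r\le(\Lambda_r\epsilon)^r$. So some value of $\mathbf U$ has $\|\mathbf U-2\,\mathbb E\mathbf U\|\le\Lambda_r\epsilon$. By (8), $\|\mathbf d\|\ge2-\epsilon-\Delta-\Lambda_r\epsilon=3\Delta$. ∎

By convex separation, there are affine functions $A_{ST}(\mathbf x)=\mathbf v_{ST}^T\mathbf x+b_{ST}$, with $\|\mathbf v_{ST}\|_*\le1$, such that

$$A_{ST}\ge3\Delta/2\ \text{ on }K_S,\qquad A_{ST}\le-3\Delta/2\ \text{ on }K_T.$$

If one of the two sets is empty, a constant function will do. Let $h(\mathbf x)=1$ if some positive cell $S$ has $A_{ST}(\mathbf x)>0$ for all negative cells $T$. Otherwise let $h(\mathbf x)=-1$.

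For $\mathbf w\in V$, form the list consisting of $\mathbf w$ and all the $\mathbf v_{ST}$. Call $i$ *exceptional for* $\mathbf w$ if $|\mathbf v^T\mathbf d_i|>\Delta$ for some $\mathbf v$ in this list.

Suppose that $i\in S$ is not exceptional for $\mathbf w^\star$. Since $\mathbf m_S-\mathbf z_i=\mathbf x_i-\mathbf d_i$, the vector $\mathbf w^\star$ shows that $-\mathbf z_i\in\mathcal U_S$. Hence $\mathbf x_i-\mathbf d_i\in K_S$. Every affine function involving the cell $S$ then has sign $y_i$ at $\mathbf x_i$, so $h(\mathbf x_i)=y_i$.

The learner starts with the partition by label. If every $\mathbf w\in V$ has at most $\alpha n/2$ exceptional indices, it outputs $h$. Otherwise it picks a violating $\mathbf w$ and refines the partition. Within each cell, the exceptional indices are grouped by the first offending $\mathbf v$ in the list and the sign of $\mathbf v^T\mathbf d_i$. The remaining indices form one more group. The mean of each exceptional group is farther than $\Delta$ from the mean of its old cell.

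To bound the number of refinements, let $t=\max(r,2)$ and $F=\|\cdot\|^t$. Uniform convexity of $\ell_r$ (Clarkson's inequality for $r\ge2$, and [27] for $r\le2$) gives

$$F(\mathbf b)\ge F(\mathbf a)+\nabla F(\mathbf a)^T(\mathbf b-\mathbf a)+c\|\mathbf b-\mathbf a\|^t,$$

with $c$ depending only on $r$. Each old mean is the weighted average of the new means inside its cell, so the linear terms cancel. A refinement therefore raises $\sum_S(|S|/n)F(\mathbf m_S)$ by at least $c\Delta^t\alpha/2$. This sum is at most $(R+1)^t$, so the number of refinements is bounded independently of $n$ and $p$.

A refinement turns $J$ cells into at most $J(2J^2+3)$. The final number of cells is thus bounded by a constant $J_0(R,\alpha)$. The positive region of $h$ is a union of at most $J_0$ intersections of at most $J_0$ halfspaces. Such classifiers form a class of VC dimension $d_0=O_{J_0}(p)$. The output has error at most $\alpha/2$ on the clean sample, so the VC inequality gives

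$$\mathbb E\,\mathrm{err}(h)\le\alpha/2+O\big(\sqrt{d_0/n}\big).$$

This proves (i).

### B. Above the threshold

Since $\epsilon(1+\Lambda_r)>2$, there is a variable $U$ with finitely many values such that $\|U\|_{L_r}<\epsilon$ and $\|U-2\,\mathbb EU\|_{L_r}+\epsilon>2$. Take the extremizers in Hölder's inequality and shrink them slightly. This gives functions $W$ and $U^\circ$ of $U$ with

$$\|W\|_{L_{r'}}<1,\qquad\|U^\circ\|_{L_r}<\epsilon,\qquad A_1+A_2>2,$$

where $A_1=\mathbb E[W(U-\mathbb EU)]$ and $A_2=\mathbb E[W(U^\circ-\mathbb EU)]$.

Let $d=p-1$. A random instance consists of a uniform sign $s$ and, independently, vectors $\mathbf u,\mathbf u^\circ,\mathbf w\in\mathbb R^d$. Their coordinate triples are i.i.d. copies of $(d^{-1/r}U,\ d^{-1/r}U^\circ,\ d^{-1/r'}W)$.

To generate an example, draw a uniform label $y$ and a fresh independent copy $\mathbf v$ of $\mathbf u$. For a large constant $M$, set

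$$\mathbf x=\begin{cases}(M,\ y(\mathbf u-\mathbf v)),&y=s,\\(M,\ y(\mathbf u^\circ-\mathbf v)),&y=-s,\end{cases}\qquad\mathbf x'=(M,\,-y\mathbf v).$$

Then $\|\mathbf x\|=O(1)$, and the perturbed training examples are independent of the instance.

Consider a test example and condition on $y=s$, which has probability $1/2$. The label remains uniform. Averaged over the instance, $\mathbf u-\mathbf v$ is symmetric, so $\mathbf x$ is independent of $y$. Every learner therefore has average error at least $1/4$.

It remains to make the distributions admissible. Put

$$\mathbf w^\star=\Big(\frac{s(A_2-A_1)}{2M},\ \mathbf w\Big).$$

Given $s$ and $y$, the margin $y\,\mathbf x^T\mathbf w^\star$ is an average of $d$ bounded i.i.d. variables with mean $(A_1+A_2)/2>1$. Take $M$ large enough. By Hoeffding's and Markov's inequalities, with probability at least $1-Ce^{-cd}$ the instance satisfies

$$\|\mathbf u\|,\|\mathbf u^\circ\|\le\epsilon,\qquad\|\mathbf w^\star\|_*\le1,\qquad\Pr\big(y\,\mathbf x^T\mathbf w^\star<1\mid\text{instance}\big)\le e^{-cd}.$$

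For each such instance, condition the examples on $y\,\mathbf x^T\mathbf w^\star\ge1$. The resulting distribution is admissible, and the perturbations have norm at most $\epsilon$. Discarding the other instances and conditioning changes the joint law of the training and test examples by at most $Cne^{-cd}$ in total variation. Some admissible instance therefore has expected error at least $1/4-Cne^{-cp}$. ∎
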